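# Mendelian randomization across generations: when is a population sample a randomized trial?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelian randomization (MR) is often called nature's randomized trial, but the analogy is exact only within families. We study when it extends to a population sample. We fix an arbitrary pedigree and all inheritance outside a window around one biallelic instrument. We assume that the remaining meiosis indicators are independent, which excludes selection, assortative mating and dynastic effects acting through the window after the founders. Let $\Delta^2$ be the sum of the squared kinship coefficients in the sample. For any founder genotypes, the sampled alleles are within $C\Delta$, in total variation, of independent assignment with the same marginals. The constant $C$ depends only on how far these marginals are from 0 and 1. If the founder alleles are independent and identically distributed, the distance has exact order $\min(\Delta,1)$. In that case $\Delta\to0$ is necessary and sufficient for all tests designed for a coin-flip trial to remain valid. For bounded $\Delta$ and vanishing spectral norm of the kinship matrix, we find the exact limiting worst-case size. Finally, let $\eta$ be the share of the instrument's variance that one meiosis randomizes. Consider a Wright–Fisher population of size $N$, followed for $2\eta^{-1}\log N$ generations under Haldane's model, with $N\eta$ at least a power of $N$. The largest sample that behaves as a trial has size $(N\eta)^{2/3}$, up to logarithmic factors.

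## 1 Introduction

### 1.1 A brief history of the trial analogy

Fisher (1952) regarded meiosis as a randomization device that makes the offspring of one mating comparable. Family-based association tests put this idea to work by conditioning on the parents (Spielman, McGinnis and Ewens, 1993). When Davey Smith and Ebrahim (2003) proposed MR as a general epidemiological design, they distinguished the within-family comparison from an approximate version in unrelated individuals. The approximate version became standard, and its resemblance to a trial has been debated ever since (Swanson et al., 2017).

Tudball, Davey Smith and Zhao (2022), building on Bates et al. (2020), made the within-family analogy precise. Their test conditions on the parental haplotypes and on variants flanking the instrument, so it uses a single generation of meioses. In their application it was far less powerful than a conventional analysis. They suggested that the conventional analysis draws on meioses in earlier generations, and asked to what extent this is so.

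### 1.2 Towards a randomization basis for population-based MR

To address this question, we hold the whole pedigree fixed and regard all its meioses as one experiment. This experiment does not assign alleles independently, because sampled individuals share ancestors.

The second moments of the experiment are well understood. They are given by kinship coefficients, which underlie the usual corrections to association tests (Bourgain et al., 2003; Astle and Balding, 2009). An inequality of Newman (1980) turns these moments into distributional bounds for linear statistics. Gene genealogies within a fixed pedigree have also been studied, for samples of fixed size (Wakeley et al., 2012; Alberti et al., 2025).

The trial analogy makes a stronger claim. Randomization justifies any analysis, including searches for subgroups and tests based on fitted predictors, so the claim concerns the joint distribution of a large sample. An elementary coupling bounds the distance from independence by the sum of all kinship coefficients. This bound is uninformative as soon as one pair in the sample is likely to be identical by descent.

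### 1.3 Our contributions

All our results concern one biallelic instrument and use Assumption 1 below, which says that the meioses remain independent given the quantities held fixed.

Our first contribution is to show that *squared* kinship controls the whole joint distribution (Theorem 1). Provided the allele probabilities are bounded away from 0 and 1, the upper bound is uniform over sample sizes, pedigrees, founder genotypes and meiosis models. A matching lower bound holds when the founder alleles are independent and identically distributed (i.i.d.). For example, if all pairs among $n$ gene copies have kinship $\kappa$, the condition is $n\kappa\to0$, whereas coupling requires $n^2\kappa\to0$. To our knowledge, no such characterization was previously available.

Second, when the sum of squared kinships is bounded and the kinship matrix has vanishing spectral norm, we obtain the exact limiting worst-case size (Theorem 2).

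Third, we quantify the role of earlier generations. In a pedigree without shared ancestors, the last $g$ generations supply a share $1-(1-\eta)^g$ of the instrument's variance (Proposition 1). In a Wright–Fisher population, under regularity conditions, the trial analogy can be sustained up to about $(N\eta)^{2/3}$ gene copies. Up to logarithmic factors, no rule for selecting the sample does better (Theorem 3).

The proofs borrow two ideas. Comparing two independent genealogies is a second-moment method familiar from Miller and Peres (2012) and Lubetzky and Sly (2016). Our pairing bound is an analogue of the Gaussian inequality for ferromagnets (Newman, 1975), and is proved by disjoint occurrence (van den Berg and Kesten, 1985). The main new step converts this bound into exponential moments for the cycle rank of a graph formed from the two genealogies. These moments control coalescence of every order, which is what allows unequal allele frequencies and fixed founders.

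Throughout, $i,j,k,l$ index sampled gene copies, $\|\cdot\|$ is the spectral norm, and $\Phi$ is the standard normal distribution function.

## 2 Background

### 2.1 Causal inference preliminaries

Suppose we observe $n$ gene copies at the instrument locus, one or two per individual, with alleles $\boldsymbol Z\in\{0,1\}^n$. Let $D$ be the exposure and $Y$ the outcome. Under the null hypothesis $Y(d)=Y(0)+\beta_0d$, the adjusted outcome $Y-\beta_0D$ equals $Y(0)$.

Design-based inference conditions on a collection $\mathcal F$ of fixed quantities that includes these potential outcomes. A test is then a function $\varphi:\{0,1\}^n\to[0,1]$, which may depend on $\mathcal F$. If the analyst assumes that $\boldsymbol Z$ has law $Q$ when its law is $P$, the *worst-case size* at nominal level $\alpha\in(0,1)$ is

$$
s_\alpha(P,Q)=\max\{E_P\varphi:\ E_Q\varphi\le\alpha\}.
$$

The total variation distance satisfies $\mathrm{TV}(P,Q)=\sup_\alpha\{s_\alpha(P,Q)-\alpha\}$. If the potential exposures are also in $\mathcal F$, the entire data set is a function of $\boldsymbol Z$. The same distance then bounds the change in the distribution of any estimator or confidence set.

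We write $Q_{\boldsymbol\pi}$ for independent assignment with probabilities $\pi_1,\dots,\pi_n$, and $Q_p$ when they all equal $p$. A *permutation test* is a test that has level $\alpha$ under every exchangeable law.

### 2.2 Genetic preliminaries

Each non-founder gene copy $v$ is produced by a meiosis, whose indicator $U_v$ records which of the parent's two copies was transmitted. To allow for linked pleiotropic variants, we choose a window around the instrument and condition on inheritance outside it. Let $\theta_v$ be the conditional probability that the parent's first copy was transmitted at the instrument. When the $\theta_v$ have a common law, define

$$
\eta=E\{2\theta(1-\theta)\}.
$$

If the window is the whole chromosome, then $\theta=\eta=1/2$.

Consider Haldane's model with a window of $\ell$ Morgans centred on the instrument. The recombination fraction between the instrument and either end is $c=(1-e^{-\ell})/2$. With probability $r=2c(1-c)$, the indicators at the two ends differ and $\theta=1/2$. Otherwise $\theta$ is $c^2/(1-r)$ or $(1-c)^2/(1-r)$, with equal probability. Hence

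$$
\eta=\frac{r}{2(1-r)}=\frac{\tanh \ell}{2},\qquad E\sqrt{\theta(1-\theta)}=r\le2\eta. \tag{1}
$$

## 3 Mendelian randomization across generations

### 3.1 A causal model for inheritance in a pedigree

Consider any finite pedigree, possibly with inbreeding, population structure and overlapping generations. Let $\mathcal F$ contain the pedigree, the choice of sample, the potential outcomes, and all meiosis indicators outside the window. We ignore mutation.

**Assumption 1.** Given $\mathcal F$, the meiosis indicators $U_v$ at the instrument locus are independent.

This holds if distinct meioses are independent, and the pedigree, sample and potential outcomes depend on them only through inheritance outside the window. Variants outside the window may have arbitrary effects. Crossover interference and differences in recombination between parents are allowed.

This justification excludes pleiotropy inside the window. After the founder generation, it also excludes selection, assortative mating and dynastic effects that act through the window, including those mediated by an ancestor's exposure.

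We treat the founders in two ways. With *fixed founders*, their alleles are arbitrary and belong to $\mathcal F$. With *random founders*, their alleles are i.i.d. Bernoulli($p$) and independent of the $U_v$, given $\mathcal F$. In either case, $P$ is the law of $\boldsymbol Z$ given $\mathcal F$, and $\pi_i=P(Z_i=1)$ is the propensity score.

**Definition 1.** The *lineage* of a gene copy consists of that copy and the ancestral copies from which it descends. For $i\ne j$, the *kinship* $\kappa_{ij}$ is the probability, given $\mathcal F$, that the lineages of $i$ and $j$ share a copy other than a fixed founder copy. Let $K$ be the matrix with these entries and zero diagonal, and put

$$
\Delta^2=\sum_{i<j}\kappa_{ij}^2 .
$$

With random founders, $\kappa_{ij}$ is the probability of identity by descent, and equals the correlation of $Z_i$ and $Z_j$. With fixed founders, it is the probability that the two lineages pass through a common meiosis. The within-family design takes the parents as fixed founders, so it has $\Delta=0$.

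### 3.2 Conditions for approximate randomization

We can now state the main result. The three theorems are proved in Appendix A.

**Theorem 1.** *For each $\delta\in(0,1/2]$ there are constants $0<c_\delta<C_\delta<\infty$ with the following property. Suppose Assumption 1 holds and $\delta\le\pi_i\le1-\delta$ for all $i$.*

*(a) With fixed or random founders,*

$$
\mathrm{TV}(P,Q_{\boldsymbol\pi})\le C_\delta\,\Delta .
$$

*(b) With random founders,*

$$
\mathrm{TV}(P,Q_p)\ge c_\delta\min(\Delta,1).
$$

*(c) With random founders and $p\le1/2$, put $\lambda=(1-p)/p$. If $\lambda\|K\|<1$, then*

$$
1+\chi^2(P\,\|\,Q_p)\le\det(I-\lambda^2K^2)^{-1/2}.
$$

When $p=1/2$, the right side of (c) is exactly $1+\chi^2\{\mathcal N(0,I+K)\,\|\,\mathcal N(0,I)\}$. In this divergence, no pedigree is further from independent assignment than the Gaussian vector with the same correlations is from independence.

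A conventional analysis also assumes that the propensity scores are equal. To assess this assumption, let $P_{\boldsymbol z}$ be the law of $\boldsymbol Z$ when the founder alleles are fixed at $\boldsymbol z$. Let $h_{iu}$ be the probability that the lineage of $i$ ends at founder copy $u$.

**Corollary 1.** *Suppose Assumption 1 holds and $\delta\le p\le1-\delta$. The following statements hold with constants depending only on $\delta$.*

*(a) For any fixed founders $\boldsymbol z$,*

$$
\mathrm{TV}(P_{\boldsymbol z},Q_p)\le C\Big[\Delta+\Big\{\sum_i(\pi_i-p)^2\Big\}^{1/2}\Big].
$$

*(b) Let $\boldsymbol z$ be i.i.d. Bernoulli($p$). Put $\Delta_+^2=\Delta^2+\sum_{i,u}h_{iu}^2$, where $\Delta$ is computed with random founders. Then*

$$
c\min(\Delta_+,1)\le E_{\boldsymbol z}\,\mathrm{TV}(P_{\boldsymbol z},Q_p)\le C\Delta_+ .
$$

*Proof.* Part (a) is trivial unless $\sum_i(\pi_i-p)^2\le\delta^2/4$. In that case, apply Theorem 1(a) with $\delta/2$, and bound $\mathrm{TV}(Q_{\boldsymbol\pi},Q_p)$ by Pinsker's inequality.

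For (b), add all founder copies to the sample. The enlarged sample has squared kinships summing to $\Delta_+^2$, and its distance from independent assignment is $E_{\boldsymbol z}\mathrm{TV}(P_{\boldsymbol z},Q_p)$. Now apply Theorem 1(a) and (b). ∎

The two terms pull in opposite directions. Older founders give meiosis more time to equalize the propensity scores, but they also give lineages more time to meet.

### 3.3 Hypothesis testing

When kinship is spread thinly over the sample, the cost of ignoring it can be calculated exactly.

**Theorem 2.** *Consider a sequence of designs satisfying Assumption 1, with $\delta\le\pi_i\le1-\delta$ for a fixed $\delta>0$ and with $\|K\|\to0$. Fix $\alpha\in(0,1)$.*

*(a) With fixed or random founders, suppose $\Delta$ is bounded and $\sum_{i<j}\mathrm{Corr}_P(Z_i,Z_j)^2\to\gamma^2$, where $\gamma\ge0$. Then*

$$
s_\alpha(P,Q_{\boldsymbol\pi})\to\Phi\{\Phi^{-1}(\alpha)+\gamma\}.
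$$

*(b) With random founders, suppose $\Delta\to\infty$. Then there are level-$\alpha$ permutation tests whose rejection probability under $P$ tends to one.*

With random founders, $\gamma$ is simply the limit of $\Delta$. For example, $\gamma=1$ turns a nominal 5% level into a worst-case size of about 26%. Part (b) shows that conditioning on the observed allele count does not remove the problem.

**Remark 1.** Linear statistics need less. The probability that a copy carries allele 1 is increasing in the alleles of older copies, so $\boldsymbol Z$ is associated (Barlow and Proschan, 1975). The inequality of Newman (1980) then bounds the difference between the characteristic functions of $P$ and $Q_{\boldsymbol\pi}$ at $\boldsymbol t$ by

$$
\sum_{i<j}|t_it_j|\,\mathrm{Cov}(Z_i,Z_j)\le\|K\|\,|\boldsymbol t|^2/8 .
$$

Thus $\|K\|\to0$ protects standardized linear statistics with fixed weights. Theorem 2 shows that it does not make the study a trial.

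### 3.4 The number of generations

We first consider a pedigree in which lineages cannot meet.

**Proposition 1.** *Suppose Assumption 1 holds, and the ancestors of the $n$ sampled copies form disjoint binary trees of depth $g$. Draw the $\theta_v$ i.i.d., and independently draw the founder alleles $\boldsymbol z$ i.i.d. Bernoulli($p$), where $p\in(0,1)$ is fixed. Hold both fixed. Then*

$$
E\,\mathrm{Var}_{P_{\boldsymbol z}}(Z_i)=p(1-p)\{1-(1-\eta)^g\}. \tag{2}
$$

*If $n\to\infty$ and $n(1-\eta)^g\to\gamma^2<\infty$, then $s_\alpha(P_{\boldsymbol z},Q_p)\to\Phi\{\Phi^{-1}(\alpha)+\gamma\}$ in probability.*

*Proof.* Here $P_{\boldsymbol z}=Q_{\boldsymbol\pi}$, and the scores $\pi_i=\sum_uh_{iu}z_u$ are i.i.d. The quantity $q_g=\sum_uh_{iu}^2$ satisfies $q_0=1$ and $q_{g+1}\overset d=\theta^2q_g'+(1-\theta)^2q_g''$, where the three variables on the right are independent. Hence $Eq_g=(1-\eta)^g$ and $E(\pi_i-p)^2=p(1-p)(1-\eta)^g$, which gives (2).

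Since $\theta(1-\theta)\le1/4$,

$$
Eq_{g+1}^2\le(1-7\eta/4)\,Eq_g^2+(\eta/4)(Eq_g)^2 .
$$

Induction gives $Eq_g^2\le(1-\eta)^{3g/2}$, so $nE(\pi_i-p)^4\le3nEq_g^2\to0$. Put $\epsilon_i=(\pi_i-p)/\sqrt{p(1-p)}$. It follows that $\max_i|\epsilon_i|\to0$ and $\sum_i\epsilon_i^2\to\gamma^2$ in probability.

The likelihood ratio is $\prod_i(1+\epsilon_iX_i)$, where the $X_i$ are the alleles standardized under $Q_p$. By Taylor expansion and Lyapunov's theorem, its logarithm tends in law to $\mathcal N(-\gamma^2/2,\gamma^2)$. The Neyman–Pearson argument at the end of the proof of Theorem 2(a) gives the limit. ∎

For $\eta=1/2$, equation (2) is the classical decomposition into Mendelian sampling variances. The resulting time scale $\log_2n$ parallels the cutoff for recombination dynamics found by Caputo, Labbé and Lacoin (2024).

Information about a small additive effect is proportional to the variance in (2). Without flanking adjustment, the within-family design therefore retains half the information of a population study. Tudball, Davey Smith and Zhao (2022) used a window of 500 kilobases. At one centimorgan per megabase, and with fully informative flanking markers, (1) gives $\eta\approx1/400$. About 280 generations are then needed to randomize half the variance. This offers an explanation for the large loss of power that they observed.

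### 3.5 Sample size in a randomly mating population

Ancestors cannot remain distinct for long in a finite population. Consider generations $t=0,\dots,T$, counted backwards, each with $N$ diploid individuals. Each copy $v$ in a generation $t<T$ independently chooses a parent uniformly from generation $t+1$, and independently draws $\theta_v$. We hold these choices fixed and impose Assumption 1.

The sample comes from generation 0. Generation

$$
T=\lceil2\eta^{-1}\log N\rceil
$$

consists of random founders, with $\delta\le p\le1-\delta$.

**Assumption 2.** The variables $\theta$ and $1-\theta$ have the same law, which may depend on $N$. For constants $b,\varepsilon>0$, we have $E\sqrt{\theta(1-\theta)}\le b\eta$ and $N\eta\ge N^\varepsilon$.

By (1), Haldane's model satisfies the first two conditions with $b=2$, for every window length.

**Theorem 3.** *In this model, suppose Assumption 2 holds. Put $M=N\eta$ and let $N\to\infty$.*

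*(a) Suppose $n=o\{(M/\log N)^{2/3}\}$. From any $n$ copies chosen in advance, one can delete $o_P(n)$ so that the remaining sample satisfies*

$$
\mathrm{TV}(P,Q_p)\le E_{\boldsymbol z}\,\mathrm{TV}(P_{\boldsymbol z},Q_p)\to0\quad\text{in probability}.
$$

*The deletion rule uses only the pedigree and the $\theta_v$.*

*(b) Suppose $n/\{M^{2/3}(\log N)^{8/3}\}\to\infty$. With probability tending to one, every set of $n$ copies in generation 0 satisfies $\mathrm{TV}(P,Q_p)\ge c_\delta$.*

*(c) Suppose the condition in (b) holds, $n=o(M/\log N)$, and $n$ copies are chosen in advance. With probability tending to one, every subset containing at least half of them admits a level-$\alpha$ permutation test with rejection probability $1-o(1)$ under $P$.*

The exponent has a simple explanation if we ignore logarithms. A pair has kinship above $\tau$ with probability about $1/(M\tau)$. Deleting relatives can therefore lower the largest kinship to about $\tau=n/M$, but no further. The remaining pairs contribute $\Delta^2\approx n^2\tau/M=n^3/M^2$. The product of population size and recombination rate is familiar from the theory of linkage disequilibrium (Sved, 1971).

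**Remark 2.** The conclusion $\mathrm{TV}(P,Q_p)\to0$ in (a) does not need random founders. Add a generation $T+1$ with arbitrary fixed alleles of frequency $p$. Averaged over their parental choices and meioses, the alleles of generation $T$ are i.i.d. Bernoulli($p$). The conclusion then follows from (a) and the convexity of total variation.

## 4 Discussion

Under Assumption 1, earlier generations can supply a complete randomization basis for population-based MR. When the bound in Corollary 1 is small, an analyst may use any method that is valid in a coin-flip trial, without modelling the pedigree or meiosis.

The supply of randomness is limited, however. Even under random mating and without selection, the analogy fails beyond about $(N\eta)^{2/3}$ copies. Protection against closely linked pleiotropy reduces $\eta$, and so lowers this limit. Larger studies need a justification specific to their analysis. For example, Remark 1 and the proof of Theorem 3(c) justify linear statistics with fixed weights for $n=o(N\eta/\log N)$, after a vanishing fraction of the sample is deleted.

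Our negative results concern the worst test, which may depend on the pedigree and on ancestral flanking inheritance. They do not show that any particular analysis is biased. Likewise, the deletion rule in Theorem 3(a) idealizes the removal of relatives, since it uses quantities that would have to be estimated. We have not optimized the constants or closed the logarithmic gap in Theorem 3. The most useful extension would let the instrument influence mating and fertility, so that the pedigree itself carries information about the meioses.

## Appendix A: Technical proofs

### Lineages and moments

We work in a slightly more general model. Finitely many *nodes* are linearly ordered by age. Each node $v$ independently chooses a *source* $\rho(v)$, which is an older node or one of the labels 0 and 1. Its allele $Z_v$ is the label at which its lineage ends.

Fixed founder copies are replaced by their labels. A random founder copy is a node that chooses label 1 with probability $p$. We attach to each sampled copy a new node that always chooses it, so we may assume that the sampled nodes $1,\dots,n$ are never sources.

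Let $\Pi$ be the partition of the sample in which two copies are equivalent if their lineages share a node, and let $\Pi_S$ be its restriction to $S$. Write

$$
\pi_v=EZ_v,\qquad \sigma_v^2=\pi_v(1-\pi_v),\qquad m_S=E\prod_{i\in S}(Z_i-\pi_i).
$$

A *fork* from $u$ and $v$ is a pair of ancestral paths whose only common node is their last node, called the *top*. A path may have length zero. The *weight* of a fork is the product of its source probabilities.

Let $\kappa_{uv}(w)$ be the total weight of the forks with top $w$, and put $\kappa_{uv}=\sum_w\kappa_{uv}(w)$. This is the probability that the two lineages share a node. It is also the probability that two *independent* walks from $u$ and $v$, moving according to the source probabilities, share a node.

We repeatedly use the fact that events prescribing the sources of disjoint sets of nodes are independent.

**Lemma 1.** *We have $m_S=E\psi_S$ for a function $\psi_S$ of $\rho$ with the following properties. Always $|\psi_S|\le1$. If $\Pi_S$ has a singleton, then $\psi_S=0$. If $\Pi_S$ consists of pairs, then $\psi_S=\prod_w\sigma_w^2$, where $w$ runs over the tops of their forks.*

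*Proof.* Put $\bar Z_v=Z_v-\pi_v$, and set $\bar Z=0$ at the labels. For $k\ge1$ we have $\bar Z_v^k=A_k(v)+B_k(v)\bar Z_v$, where

$$
A_k(v)=E\bar Z_v^k,\qquad B_k(v)=(1-\pi_v)^k-(-\pi_v)^k .
$$

Here $A_1=0$, $B_1=1$ and $A_2=\sigma_v^2$. For $k\ge2$, $|A_k|\le\sigma_v^2$ and $|B_k|\le1-2\sigma_v^2$. Thus $|A_k|+|B_k|\le1$ for all $k\ge1$.

Given $\rho$, start with the monomial $\prod_{i\in S}x_i$ and visit the nodes from youngest to oldest. At $v$, replace each power $x_v^k$, $k\ge1$, by $A_k(v)+B_k(v)x_{\rho(v)}$, with $x=0$ at the labels. Let $\psi_S$ be the constant that remains.

Given the older alleles, the mean of $\bar Z_v$ is $\sum_w\Pr\{\rho(v)=w\}\bar Z_w$. So each replacement, averaged over its choice of source, preserves the expectation of the polynomial evaluated at $\bar Z$. This gives $m_S=E\psi_S$.

No replacement increases the sum of the absolute coefficients, so $|\psi_S|\le1$. Different blocks of $\Pi_S$ involve different variables throughout, so $\psi_S$ is a product over blocks. A singleton contributes 0. A pair with top $w$ contributes $A_2(w)=\sigma_w^2$. ∎

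In particular,

$$
\mathrm{Cov}(Z_i,Z_j)=\sum_w\kappa_{ij}(w)\sigma_w^2\in[0,\kappa_{ij}/4]. \tag{3}
$$

For a symmetric matrix $A$, let $\operatorname{haf}A_S$ be the sum, over perfect matchings of $S$, of the product of the matched entries. It is 1 for empty $S$ and 0 when $|S|$ is odd. Define

$$
\Psi(t)=\sum_St^{|S|}(\operatorname{haf}K_S)^2 .
$$

Let $\Pi'$ be an independent copy of $\Pi$. Form a bipartite multigraph $\mathcal G$ whose vertices are the blocks of $\Pi$ and of $\Pi'$, with an edge $i$ joining the two blocks that contain $i$. Let $\nu$ be its cycle rank, that is, the number of edges outside a spanning forest.

**Lemma 2.** *Let $t\ge1$.*

*(a) If $t\|K\|<1$, then $\Psi(t)\le\det(I-t^2K^2)^{-1/2}$. If $t^2\|K\|^2\le1/2$, this is at most $\exp(2t^2\Delta^2)$.*

*(b) $E(1+t)^\nu\le\Psi(t)$.*

*(c) $\sum_St^{|S|}m_S^2\le\Psi\{(1+2t)^3\}^2$.*

*Proof.* (a) An ordered pair of perfect matchings of $S$ is a union of disjoint alternating cycles, where a doubled edge counts as a cycle of length two. Give each edge $ij$ the weight $t\kappa_{ij}$. The alternating cycles of length $2k$ have total weight at most $t^{2k}\operatorname{tr}(K^{2k})/(2k)$. Dropping the requirement of disjointness gives

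$$
\Psi(t)\le\exp\Big\{\sum_{k\ge1}\frac{t^{2k}\operatorname{tr}(K^{2k})}{2k}\Big\}=\det(I-t^2K^2)^{-1/2}.
$$

The second claim follows from $\operatorname{tr}(K^{2k})\le2\Delta^2\|K\|^{2k-2}$.

(b) We first show that

$$
\Pr(\text{all blocks of }\Pi_S\text{ have even size})\le\operatorname{haf}K_S. \tag{4}
$$

Send a token from each $i\in S$ along its lineage, visiting the nodes from youngest to oldest. At each node, pair off the tokens present and let at most one continue. If all blocks are even, every token is eventually paired. The resulting forks prescribe the sources of disjoint sets of nodes, because at most one token leaves each node. A union bound over matchings and such families of forks gives (4).

Call a set $S$ of edges of $\mathcal G$ *even* if every vertex has even degree in $S$. Equivalently, all blocks of $\Pi_S$ and $\Pi'_S$ are even. Fix a spanning forest. Each subset of the $\nu$ remaining edges can be completed to an even set by adding forest edges, and different subsets give different even sets. Since $t\ge1$,

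$$
(1+t)^\nu\le\sum_{S\text{ even}}t^{|S|}.
$$

Take expectations and apply (4) to both $\Pi$ and $\Pi'$.

(c) Let $f_J$ be the probability that all blocks of $\Pi_J$ have size at least three. If $\Pi_S$ has no singleton, split $S$ into its two-element blocks and the remainder $J$. The forks of the pairs and the lineages of $J$ use disjoint nodes. Lemma 1 and a union bound therefore give

$$
|m_S|\le\sum_{J\subseteq S}(\operatorname{haf}K_{S\setminus J})\,f_J .
$$

By the Cauchy–Schwarz inequality,

$$
\sum_St^{|S|}m_S^2\le\Psi(2t)\sum_J(2t)^{|J|}f_J^2 .
$$

Now $f_J^2$ is the probability that every vertex of $\mathcal G$ touched by $J$ has degree at least three in $J$. The union $J^*$ of all edge sets with this property has the same property. It therefore touches at most $2|J^*|/3$ vertices, so $\nu\ge|J^*|/3$. Hence

$$
\sum_J(2t)^{|J|}f_J^2\le E(1+2t)^{|J^*|}\le E(1+2t)^{3\nu}.
$$

Apply (b) and the monotonicity of $\Psi$. ∎

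### Theorem 1

*Proof.* Write $Q=Q_{\boldsymbol\pi}$, $L=dP/dQ$ and $X_i=(Z_i-\pi_i)/\sigma_i$. Let $X_S$ and $\sigma_S$ denote products over $S$. The $X_S$ form an orthonormal basis of $L^2(Q)$, and

$$
L=\sum_S(m_S/\sigma_S)X_S. \tag{5}
$$

(a) Put $t_0=1/\{\delta(1-\delta)\}$, $\lambda_0=(1+2t_0)^3$ and $\Delta_0=1/(2\lambda_0)$. If $\Delta\le\Delta_0$, then $\lambda_0^2\|K\|^2\le2\lambda_0^2\Delta^2\le1/2$. Lemma 2 gives

$$
\|L-1\|_2^2\le\exp(4\lambda_0^2\Delta^2)-1\le8\lambda_0^2\Delta^2. \tag{6}
$$

Thus $\mathrm{TV}(P,Q)\le2\lambda_0\Delta$. This bound is trivial when $\Delta>\Delta_0$.

(b) First suppose $0<\Delta\le\Delta_0$, and let $W=\Delta^{-1}\sum_{i<j}\kappa_{ij}X_iX_j$. Then $E_QW=0$, $E_QW^2=1$ and $E_PW=\Delta$.

For a polynomial of degree two in independent bits with probabilities in $[\delta,1-\delta]$, the ratio of the $L^4$ and $L^2$ norms is bounded by a constant depending only on $\delta$ (O'Donnell, 2014, Chapter 10). Hölder's inequality gives

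$$
\Delta=E_Q\{(L-1)W\}\le\|L-1\|_1^{1/2}\,\|L-1\|_2^{1/2}\,\|W\|_4 .
$$

Together with (6), this shows that $\|L-1\|_1\ge c\Delta$, where $c>0$ depends only on $\delta$.

If $\Delta>\Delta_0$, repeatedly delete the copy with the smallest value of $\sum_{j\ne i}\kappa_{ij}^2$. Deletion cannot increase the total variation distance. Each deletion from a sample of at least three copies retains at least one third of $\Delta^2$. We therefore reach either a subsample with $\Delta_0/\sqrt3\le\Delta\le\Delta_0$, or a single pair with $\kappa_{ij}>\Delta_0$. The first case has been covered. In the second, the distance is $2p(1-p)\kappa_{ij}$.

(c) Given $\Pi$, the blocks receive independent Bernoulli($p$) alleles. Hence

$$
E_QL^2=E\sum_{\boldsymbol x\in\{0,1\}^n}\frac{P(\boldsymbol x\mid\Pi)\,P(\boldsymbol x\mid\Pi')}{Q_p(\boldsymbol x)} .
$$

Only vectors that are constant on each component of $\mathcal G$ contribute, and the sum factorizes over components. A component with $v$ vertices and $e$ edges contributes

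$$
p^{v-e}+(1-p)^{v-e}\le p^{-(e-v+1)} .
$$

Thus $E_QL^2\le Ep^{-\nu}=E(1+\lambda)^\nu$. Lemma 2(a) and (b) complete the proof. ∎

### Theorem 2

Let $R$ be the correlation matrix of $\boldsymbol Z$ with its diagonal set to zero. By (3), $0\le R_{ij}\le t_0\kappa_{ij}$, so $\|R\|\to0$. Define

$$
H(\boldsymbol x)=\sum_S(\operatorname{haf}R_S)\prod_{i\in S}x_i .
$$

**Lemma 3.** *Under the conditions of Theorem 2(a), $L-H(\boldsymbol X)\to0$ in $L^2(Q)$.*

*Proof.* By Lemma 2, the squared coefficients of $L$ and of $H$ have bounded sums even after multiplication by $2^{|S|}$. The terms of degree above $d$ therefore have squared norm $O(2^{-d})$, uniformly along the tail of the sequence. Let $\Sigma$ be the covariance matrix of $\boldsymbol Z$. By (5), it suffices to show, for each fixed $d$, that

$$
\sum_{|S|=d}(m_S-\operatorname{haf}\Sigma_S)^2\to0. \tag{7}
$$

*Step 1: large blocks are negligible.* Let $\kappa_J$ be the probability that $J$ lies in one block of $\Pi$. We claim that

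$$
\kappa_{\{i,j,k\}}\le6\sqrt{\kappa_{ij}\kappa_{ik}\kappa_{jk}}. \tag{8}
$$

Gladkov (2024) proves an inequality of the same form for percolation.

Suppose the three copies lie in one block. Let $w$ be the youngest node on two of their lineages, say those of $i$ and $j$. The fork from $i,j$ and the fork from $w,k$ prescribe the sources of different nodes. This case therefore has probability at most $\sum_w\kappa_{ij}(w)\kappa_{wk}$.

For $x>0$, let $\mathcal W_x=\{w:\kappa_{wk}>x\}$. By the Markov property at the first visit, a walk from $i$ visits $\mathcal W_x$ with probability at most $\kappa_{ik}/x$. The same holds for an independent walk from $j$. Hence

$$
\sum_w\kappa_{ij}(w)\kappa_{wk}
=\int_0^1\sum_{w\in\mathcal W_x}\kappa_{ij}(w)\,dx
\le\int_0^\infty\min\Big(\kappa_{ij},\frac{\kappa_{ik}\kappa_{jk}}{x^2}\Big)dx
=2\sqrt{\kappa_{ij}\kappa_{ik}\kappa_{jk}} .
$$

Summing over the three choices of pair proves (8).

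Let $\mathcal E$ be the event that $\mathcal G$ has three parallel edges. By (8),

$$
\Pr(\mathcal E)\le6\operatorname{tr}(K^3)\le12\|K\|\Delta^2\to0 .
$$

Every set of at least three parallel edges is contained in the set $J^*$ from the proof of Lemma 2. Therefore

$$
\sum_{|J|\ge3}\kappa_J^2\le E(2^{3\nu}1_{\mathcal E})\le\{\Psi(63)\Pr(\mathcal E)\}^{1/2}\to0. \tag{9}
$$

Let $e_S$ be the probability that $\Pi_S$ has no singleton and has a block of size at least three. Different blocks use disjoint nodes, so a given partition has probability at most the product of $\kappa_J$ over its blocks. A set of size $d$ has a bounded number of partitions. The Cauchy–Schwarz inequality, (9) and the boundedness of $\Delta$ now give $\sum_{|S|=d}e_S^2\to0$.

*Step 2: intersecting forks are negligible.* For distinct $i,j,k,l$, take four independent walks. Let $O_{ij,kl}$ be the probability that the walks from $i,j$ form a fork, the walks from $k,l$ form a fork, and the two forks share a node. Clearly $O_{ij,kl}\le\kappa_{ij}\kappa_{kl}$.

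Suppose a shared node lies on the paths from $i$ and $k$, and let $w$ be the youngest common node of these two walks. Their continuations from $w$ must meet the walks from $j$ and $l$, respectively. This has probability at most $\sum_w\kappa_{ik}(w)\kappa_{wj}\kappa_{wl}$. There are four symmetric cases, so

$$
\sum_{i,j,k,l}O_{ij,kl}^2\le4\sum_{i\ne k}\sum_w\kappa_{ik}(w)\Big(\sum_{j\ne i}\kappa_{ij}\kappa_{wj}\Big)\Big(\sum_{l\ne k}\kappa_{kl}\kappa_{wl}\Big). \tag{10}
$$

Give an independent fair sign to each class of nodes whose lineages meet. The signs at $u$ and $v$ have covariance $\kappa_{uv}$. Apply the Cauchy–Schwarz inequality to the sign at $w$ and the sum of the sampled signs with weights $\kappa_{wj}$. This gives $\sum_j\kappa_{wj}^2\le1+\|K\|$.

With $r_i^2=\sum_{j\ne i}\kappa_{ij}^2$, the right side of (10) is consequently at most

$$
4(1+\|K\|)\sum_{i\ne k}\kappa_{ik}r_ir_k\le8(1+\|K\|)\,\|K\|\,\Delta^2\to0 .
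$$

*Step 3: comparison.* By (3), $\operatorname{haf}\Sigma_S$ is a sum over matchings and families of forks, in which each fork contributes its weight times $\sigma^2$ at its top. Let $\tilde m_S$ be the same sum restricted to node-disjoint families.

Equivalently, $\tilde m_S$ is the expected sum of $\prod_w\sigma_w^2$ over the node-disjoint families realized by $\rho$. This random sum equals $\psi_S$ if $\Pi_S$ has a singleton or consists of pairs. In every case it is at most the number of matchings of $S$. Hence $|m_S-\tilde m_S|\le C_de_S$ for a constant $C_d$.

Also, $\operatorname{haf}\Sigma_S-\tilde m_S$ is nonnegative. It is at most the sum, over matchings of $S$ and choices of two matched pairs $ij,kl$, of $O_{ij,kl}$ times the kinships of the other pairs. Square, apply the Cauchy–Schwarz inequality, and sum over $S$. Steps 1 and 2 then give (7). ∎

*Proof of Theorem 2.* (a) Let $\boldsymbol G$ be a standard Gaussian vector. Let $\Lambda$ be the density ratio of $\mathcal N(0,I+R)$ to $\mathcal N(0,I)$, evaluated at $\boldsymbol G$. The eigenvalues of $R$ tend uniformly to zero, and the sum of their squares tends to $2\gamma^2$. Diagonalizing $R$ gives

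$$
\log\Lambda\Rightarrow\mathcal N(-\gamma^2/2,\gamma^2),\qquad E\Lambda^2=\det(I-R^2)^{-1/2}\to e^{\gamma^2}.
$$

By Isserlis' formula, $H(\boldsymbol G)$ is the orthogonal projection of $\Lambda$ onto the multilinear polynomials. Its squared norm is at least the sum of $\prod R_{ij}^2$ over all partial matchings. Since $\max_i\sum_jR_{ij}^2\le\|R\|^2\to0$, the matchings with $k$ pairs contribute $\gamma^{2k}/k!+o(1)$. Thus $\liminf EH(\boldsymbol G)^2\ge e^{\gamma^2}$, and so $\Lambda-H(\boldsymbol G)\to0$ in $L^2$.

We now use the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010, Theorem 2.1). It concerns multilinear polynomials $\sum_Sa_S\prod_{i\in S}x_i$ of bounded degree and unit variance, evaluated at independent standardized variables with bounded third absolute moments. If $\max_i\sum_{S\ni i}a_S^2\to0$, then replacing the variables by standard Gaussians changes the distribution function by $o(1)$, uniformly.

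Suppose $\gamma>0$, and truncate $H$ at a fixed degree $d\ge2$. The variance is bounded away from zero, and

$$
\sum_{S\ni i,\ |S|\le d}(\operatorname{haf}R_S)^2=O\Big(\sum_jR_{ij}^2\Big)=o(1)
$$

uniformly in $i$. The principle therefore applies. Letting $d\to\infty$ and using Lemma 3, we conclude that under $Q$,

$$
L\Rightarrow\exp(\gamma G_1-\gamma^2/2).
$$

If $\gamma=0$, the same conclusion follows from $E_QH(\boldsymbol X)^2=EH(\boldsymbol G)^2\to1$.

The Neyman–Pearson lemma gives

$$
s_\alpha(P,Q)=\min_{0\le x\le1/\alpha}\{\alpha x+E_Q(L-x)_+\}.
$$

Since $L$ is bounded in $L^2$, the expression in braces converges uniformly on this interval. The limiting minimum is the power of the best level-$\alpha$ test of $\mathcal N(0,1)$ against $\mathcal N(\gamma,1)$, which is $\Phi\{\Phi^{-1}(\alpha)+\gamma\}$.

(b) Fix $\gamma>0$. Deleting a copy changes $\Delta^2$ by at most $\|K\|^2$, so we may pass to a subsample with $\Delta\to\gamma$. A permutation test on a subsample is also a permutation test on the full sample.

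Under $Q_p$, conditioning on the allele count amounts to averaging over permutations. Here $R=K$, and the average of the degree-$2k$ part of $H(\boldsymbol X)$ has squared norm

$$
\binom n{2k}^{-1}\Big(\sum_{|S|=2k}\operatorname{haf}K_S\Big)^2\le\binom n{2k}^{-1}(n\|K\|)^{2k}\le(2k\|K\|)^{2k}\to0
$$

for each $k\ge1$. By Lemma 3 and the tail bound in its proof, the laws of the count under $P$ and $Q_p$ are within $o(1)$ in total variation.

Put $\alpha'=\Phi(-\gamma/2)$. By (a), there is a test $\varphi$ with $E_{Q_p}\varphi\le\alpha'$ and $E_P\varphi\to1-\alpha'$. Set it to zero at every count for which $E_{Q_p}(\varphi\mid\text{count})>\alpha$. The result is a level-$\alpha$ permutation test.

By Markov's inequality, the discarded counts have $Q_p$-probability at most $\alpha'/\alpha$. The rejection probability under $P$ is therefore at least $1-\alpha'-\alpha'/\alpha-o(1)$. Let $\gamma\to\infty$ sufficiently slowly. ∎

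### Theorem 3

*Proof.* Probabilities in this proof refer to the parental choices and the $\theta_v$. Let $h_i^t(u)$ be the probability, given these choices, that the lineage of $i$ is at copy $u$ in generation $t$. The vector $h_i^t$ is determined by the choices of generations $0,\dots,t-1$, which we call the *history* at time $t$.

For copies $u,v$ in the same generation, let $\Gamma_{uv}$ be the inner product of their source distributions. Then $E\Gamma_{uu}=1-\eta$. For $u\ne v$, the variable $\Gamma_{uv}\in[0,1]$ vanishes unless $u$ and $v$ have the same parent, so $E\Gamma_{uv}^2\le1/N$. By the symmetry of $\theta$, its conditional mean given the choices of $u$ is $1/(2N)$. The variables for distinct unordered pairs are therefore uncorrelated.

Summing over the generation in which two walks first meet gives

$$
\kappa_{ij}\le\sum_{t<T}\sum_{u\ne v}h_i^t(u)h_j^t(v)\Gamma_{uv}. \tag{11}
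$$

In particular, $E\kappa_{ij}\le T/(2N)$. Writing $|\cdot|$ for the Euclidean norm of a vector, we also have

$$
E|h_i^{t+1}|^2\le(1-\eta)E|h_i^t|^2+\frac1{2N},\qquad
E|h_i^{t+1}-h_j^{t+1}|^2=\Big(1-\eta-\frac1{2N}\Big)E|h_i^t-h_j^t|^2 .
$$

By the choice of $T$,

$$
E|h_i^T|^2\le N^{-2}+\frac1{2M},\qquad E|h_i^T-h_j^T|^2\le2N^{-2}. \tag{12}
$$

**Part (a).** The hypothesis says that $n^3T^2/N^2\to0$. Choose $\xi\to0$ so slowly that $n^3T^2/(\xi N^2)\to0$, and put $\tau=nT/(\xi N)$.

Call $i$ and $j$ *close* if, for some $t<T$, two distinct copies $u,v$ with $h_i^t(u)h_j^t(v)\ge\tau$ have the same parent. In each generation, at most $1/\tau$ pairs $(u,v)$ satisfy this inequality. Hence $i$ and $j$ are close with probability at most $T/(\tau N)=\xi/n$. Delete every sampled copy that is close to another. The expected number deleted is at most $\xi n$.

For any pair, let $\tilde\kappa_{ij}$ be the sum in (11) restricted to terms with $h_i^t(u)h_j^t(v)<\tau$. For retained pairs, $\kappa_{ij}\le\tilde\kappa_{ij}$. Given the history, the contribution of generation $t$ to $\tilde\kappa_{ij}$ has mean at most $1/(2N)$ and variance at most $2\tau/N$. Separating the conditional means from the martingale part gives

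$$
E\tilde\kappa_{ij}^2\le\frac{T^2}{2N^2}+\frac{4T\tau}N .
$$

Together with (12), this shows that the retained sample satisfies

$$
E\Delta_+^2\le\frac{n^2T^2}{4N^2}+\frac{2n^3T^2}{\xi N^2}+\frac n{N^2}+\frac n{2M}\to0 .
$$

Corollary 1(b) and the convexity of total variation give (a).

**Part (b).** By Theorem 1(b), it suffices to show that the minimum of $\Delta$ over all sets of $n$ copies tends to infinity in probability. Since $\Delta$ increases with the sample, we may assume that $n\le M^{2/3}\log^3N$. Put

$$
\omega^2=\frac{c_1n}{M\log^4N},\qquad \mathcal A_i^t=\{u:h_i^t(u)>\omega\},\qquad V_i=\sum_{t<T}|\mathcal A_i^t| ,
$$

where $c_1>0$ is a small constant to be chosen. For large $N$, we have $M^{-1/6}/\log N\le\omega\le M^{-1/6}$. Below, $c$ denotes a positive constant depending only on $b$.

*Step 1: every copy has many ancestors of weight above $\omega$.* We claim that, with probability tending to one, every copy $i$ in generation 0 satisfies

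$$
V_i\ge V_*:=(256\,b^2\eta^2\omega T)^{-1}. \tag{13}
$$

Define $F(h)=\sum_u\min\{h(u),\omega\}$. Then $F(h_i^0)=\omega$ and $F(h_i^T)\ge1-|h_i^T|^2/\omega$. By (12),

$$
E\max_i|h_i^T|^2\le2E|h_1^T|^2+2\sum_iE|h_i^T-h_1^T|^2=O(1/M).
$$

Since $M\omega\to\infty$ and $\omega\to0$, with probability tending to one we have $F(h_i^T)-F(h_i^0)\ge1/2$ for all $i$.

In each generation, every mass is split in two, and then some masses are merged. Merging cannot increase $F$, and splitting a mass of at most $\omega$ leaves $F$ unchanged. Splitting the mass at $u\in\mathcal A_i^t$ increases $F$ by at most

$$
\zeta_{tu}=\min\{\omega,\ h_i^t(u)\min(\theta_u,1-\theta_u)\}.
$$

Given the history, these variables are independent and lie in $[0,\omega]$. Using $\min(x,y)\le\sqrt{xy}$ and Assumption 2, their conditional means satisfy

$$
\bar\zeta_{tu}\le2b\eta\sqrt{\omega h_i^t(u)} .
$$

Because $e^x\le1+2x$ on $[0,1]$, we have $E\exp\{\sum(\zeta_{tu}-2\bar\zeta_{tu})/\omega\}\le1$, where the sum is over $t<T$ and $u\in\mathcal A_i^t$. Hence $\sum\zeta_{tu}\le2\sum\bar\zeta_{tu}+1/4$ for all $i$, except with probability at most $2Ne^{-1/(4\omega)}$. This tends to zero because $M\ge N^\varepsilon$.

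On these events, the Cauchy–Schwarz inequality gives

$$
\tfrac18\le\sum\bar\zeta_{tu}\le2b\eta\sqrt{\omega V_iT},
$$

which is (13).

*Step 2: a birthday bound.* Fix a set $S$ of $\lceil n/2\rceil$ copies in generation 0, and put $a_t=\sum_{i\in S}|\mathcal A_i^t|$. Let $y(u)$ be the more probable source of $u$, with ties broken by a fair coin that we include among the choices of $u$. Given the history, the $y(u)$ are independent and uniform on the $2N$ copies of generation $t+1$.

Let $I_t$ indicate that the sets $y(\mathcal A_i^t)$, $i\in S$, are pairwise disjoint. We claim that

$$
E(I_t\mid\text{history})\le\exp\Big(-\frac{a_t^2-4\omega^{-2}}{128N}\Big). \tag{14}
$$

This is trivial if $a_t\le2/\omega$ or if the sets $\mathcal A_i^t$ overlap. Otherwise $a_t\le2N$, and each set has size at most $1/\omega\le a_t/2$. We can then divide the sets into two groups, each of total size at least $a_t/4$.

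Let $B$ be the size of the image of the first group under $y$, and put $x=a_t/(8N)\le1/4$. Given this image, the second group avoids it with probability at most $e^{-xB}$. Each of the first $\lceil a_t/4\rceil$ draws in the first group is new with conditional probability at least $1/2$. Therefore

$$
Ee^{-xB}\le\Big(\frac{1+e^{-x}}2\Big)^{a_t/4}\le e^{-xa_t/16},
$$

which proves (14).

*Step 3: a union bound over samples.* If (13) holds for all $i\in S$, then

$$
\sum_{t<T}a_t^2\ge\frac{n^2V_*^2}{4T}\ge\frac{c\,n^2}{\eta\,\omega^2\log^3N}=\frac c{c_1}\,nN\log N .
$$

The quantity $4T\omega^{-2}$ is smaller than this lower bound by a factor $O(n^{-2}\log^4N)=o(1)$. Iterating (14) gives

$$
E\prod_{t<T}I_t\exp\Big(\frac{a_t^2-4\omega^{-2}}{128N}\Big)\le1 .
$$

For sufficiently small $c_1$, the probability that (13) holds on $S$ and all $I_t=1$ is therefore at most $N^{-2n}$. There are at most $(2N)^n$ choices of $S$. By Step 1, with probability tending to one, every $S$ has $I_t=0$ for some $t$.

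When $I_t=0$, there are distinct $i,j\in S$ and a copy $y$ at which both $h_i^{t+1}(y)$ and $h_j^{t+1}(y)$ are at least $\omega/2$. By the description of kinship through independent walks, $\kappa_{ij}\ge\omega^2/4$.

Removing such pairs one at a time, we find at least $n/4$ disjoint pairs of this kind in every set of $n$ copies. Every such set consequently satisfies

$$
\Delta^2\ge\frac{n\omega^4}{64}=\frac{c_1^2\,n^3}{64\,M^2\log^8N}\to\infty .
$$

**Part (c).** For the $n$ copies chosen in advance, (11) shows that each row sum of $K$ has mean at most $\xi:=nT/(2N)\to0$. By Markov's inequality, only $o_P(n)$ rows have sum above $\sqrt\xi$. Delete them. Every subset of the remaining copies has $\|K\|\le\sqrt\xi$.

With probability tending to one, any subset containing half of the original copies contains at least $n/3$ of the remaining ones. By the proof of (b), $\Delta\to\infty$ uniformly over all sets of this size. Theorem 2(b) applies to every sequence of such sets, so its conclusion holds uniformly over them. ∎
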